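# The Capture Radius of Geometric PID Control: A General Lower Bound and Matching Runaway Examples on the Circle and SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large a region of convergence geometric PID control can guarantee. We consider set-point regulation of a fully actuated mechanical system on a compact manifold, with known inertia, a polar Morse error function, the Levi-Civita integrator, and positive gains satisfying $\sigma=k_pk_d-k_I>0$. Under a smooth time-independent disturbance of small size $\varepsilon$, almost every state with velocity and scaled integrator state below $c\sigma/\varepsilon$ is regulated. The constant $c$ is explicit, independent of the gains, and in general optimal. On the circle we find the exact leading term of this radius. For a rigid body with almost any inertia and almost any weighted trace error function, at least half of all directions of constant body torque make the radius exactly of order $1/\varepsilon$. However small such a torque is, an open set of trajectories spins up like $t^{1/3}$. Almost-semi-global convergence therefore cannot in general be improved to almost-global convergence.

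## I. Introduction

Geometric PD control replaces the position error by the gradient of an error function [4]. Maithripala and Berg [2] added integral action by integrating this gradient with the Levi-Civita connection. Madhushani, Maithripala and Berg [1] extended the controller to coupled systems, including hoop robots, whose error dynamics carry a configuration-dependent inertia on the circle. Their main theorem is almost-semi-global: it concerns a compact set of initial states, and its proof chooses the gains to suit that set. For fully actuated systems, [1], [3] and [5] describe the result of [2] as almost-global convergence under constant disturbances.

We ask how large the compact set can be. The answer is governed by the fact that a constant force need not be parallel for the connection used by the integrator. During fast motion, the integrator sees this force as an oscillation that may be correlated with the error. At speed $\nu$, the correlation supplies power of order $\varepsilon/\nu$, while the controller may dissipate only power of order $\sigma/\nu^2$. The two balance at $\nu\asymp\sigma/\varepsilon$.

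*Our first contribution is a lower bound of order $\sigma/\varepsilon$, for small $\varepsilon$, on the radius of convergence of every fully actuated system on a compact manifold.* No invariance of the metric or disturbance is needed.

*Our second contribution is the exact asymptotic radius on the circle, which shows that the constant in this bound is optimal.* We also give a condition under which a large constant torque causes runaway from rest with an empty integrator.

*Our third contribution is a matching upper bound for generic rigid bodies and error weights, under at least half of all directions of constant torque.* The almost-global statement above is consequently false if read as a statement about fixed gains and the whole state space. Its semi-global reading is unaffected.

Without disturbance, the closed loop on the circle is a third-order type 2 phase-locked loop. Our undisturbed Lyapunov function has the classical Lur'e–Postnikov form used in that theory; see [8] for pull-in ranges of such loops. Zhang, Sarlette and Ling [6], [7] obtain global convergence to the critical set with a different integrator, which accumulates the whole PD command by left translation. Zhao, Zhu and Guo [9] construct manipulators on $\mathbb R^n$ that no classical PID controller with scalar gains regulates globally. These works do not determine the radius for the covariant integrator. Our high-speed estimates use the classical method of averaging [10].

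Section II states the general bound. Sections III and IV treat the circle and the rigid body, and Section V gives examples. The proofs are in the Appendix.

## II. Mechanical Systems under Geometric PID Control

Let $G$ be a compact connected manifold without boundary, with a smooth positive definite inertia tensor $\mathbb I$ and Levi-Civita connection $\nabla$. Norms and gradients on $G$ refer to $\mathbb I$. Let $V$ be a polar Morse function, meaning that its critical points are nondegenerate and it has only one local minimum $g_0$. Put $\eta=\operatorname{grad}V$.

Let $\Delta\not\equiv0$ be a smooth one-form, $f=\mathbb I^{-1}\Delta$, and $\varepsilon>0$. With $v=\dot g$, the plant and the controller of [1], [2] are
$$\mathbb I\nabla_vv=\varepsilon\Delta+\tau_u,\qquad \tau_u=-\mathbb I(k_p\eta+k_dv+k_Iv_I),\qquad \nabla_vv_I=\eta.\tag{1}$$
On a Lie group, a *constant* disturbance means a left-invariant $\Delta$.

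System (1) is the output system of [1] with identity output and no interaction forces. Appending a decoupled mass on a spring as the actuator satisfies Assumption 1 of [1]. Our examples therefore limit any improvement of Theorem 1 of [1].

**Assumption 1.** The gains are positive and $\sigma=k_pk_d-k_I>0$.

This is the Routh–Hurwitz condition at $\varepsilon=0$, and it is assumed throughout. It follows from the conditions $k_I<k_d^3/\mu$, $k_p>2\kappa k_d^2$ and $\kappa>1/\mu$ of [1].

Put $a=k_I/k_d$, $b=\sigma/k_d$, $w=-av_I$ and $u=v-w$. Then (1) becomes
$$\dot g=w+u,\qquad \nabla_tw=-a\eta,\qquad \nabla_tu=-k_du-b\eta+\varepsilon f.\tag{2}$$
Solutions exist for all time. There is one equilibrium over each critical point of $V$, with $v=0$ and $v_I=\varepsilon f/k_I$.

Define the *capture radius* $\mathcal R(\varepsilon)$ as the supremum of all $r$ such that almost every initial state with $\max(|v|,|w|)\le r$ converges to the equilibrium over $g_0$. Almost-global convergence means $\mathcal R=\infty$.

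For $\ell>0$, set
$$\Lambda_\ell=\min_{\gamma,\zeta}\frac1\ell\int_0^\ell|\zeta|^2ds,\qquad F_\ell=\max_\gamma\frac1\ell\int_0^\ell|f(\gamma(s))|^2ds.$$
Here $\gamma$ ranges over unit-speed geodesics, and $\zeta$ over vector fields along $\gamma$ with $\nabla_s\zeta=\eta$.

**Theorem 1.** *For every $\ell>0$, we have $\Lambda_\ell>0$ and*
$$\liminf_{\varepsilon\to0}\ \varepsilon\mathcal R(\varepsilon)\ge\sigma\sqrt{\Lambda_\ell/F_\ell}.\tag{3}$$
*For small $\varepsilon$, the equilibrium over $g_0$ is locally exponentially stable.*

Small disturbances are equivalent to high gains. Rescaling time in (2) shows that the gains $(\vartheta^2k_p,\vartheta k_d,\vartheta^3k_I)$ have capture radius
$$\mathcal R_\vartheta(\varepsilon)=\vartheta\,\mathcal R(\varepsilon/\vartheta^2).\tag{4}$$
For any fixed disturbance, the radius thus grows at least as the cube of the bandwidth $\vartheta$.

## III. Mechanical Systems on the Circle

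Let $G=\mathbb S$, with inertia $\mathbb I(\theta)$, arclength $ds=\sqrt{\mathbb I}\,d\theta$ and total length $L$. Identify vectors with their components along $\partial_s$. Write $\langle\cdot\rangle$ for the arclength average, and define
$$S=\langle V^2\rangle-\langle V\rangle^2,\qquad C=\langle Vf\rangle-\langle V\rangle\langle f\rangle.$$
For the constant torque $\Delta=d\theta$ we have $f=\mathbb I^{-1/2}$, so
$$C=\frac{2\pi}{L}\Big(\frac1{2\pi}\oint V\,d\theta-\langle V\rangle\Big).\tag{5}$$

**Theorem 2.**

1. *If $C=0$, then $\mathcal R(\varepsilon)=\infty$ for all small $\varepsilon$.*
2. *If $C\ne0$, then $\lim_{\varepsilon\to0}\varepsilon\mathcal R(\varepsilon)=\sigma S/|C|$. For every $\varepsilon>0$, a nonempty open set of initial states has $|v(t)|^3\sim3a\varepsilon|C|t$.*
3. *If $\Delta=\pm d\theta$ and $\frac1{2\pi}\oint V\,d\theta<\langle V\rangle$, then for all large $\varepsilon$ this runaway occurs from every initial state with $v=v_I=0$.*

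Since $\Lambda_L=S$ and $F_L=\langle f^2\rangle$, equality holds in (3), with $\ell=L$, whenever $f$ is proportional to $V-\langle V\rangle$.

## IV. Attitude Regulation for a Rigid Body

By (5), a constant torque on the circle has $C\neq0$ only if the inertia varies. On $SO(3)$, runaway occurs even when both metric and torque are left-invariant.

Let $\mathbb I=\operatorname{diag}(I_1,I_2,I_3)$ satisfy the strict triangle inequalities, and let $\Delta\in\mathbb R^3$ be a constant body torque. Use the standard polar Morse function [4]
$$V(R)=\operatorname{tr}K(\mathrm{Id}-R),$$
where $K$ is symmetric positive definite with distinct eigenvalues. Suppose that $I_3$ is strictly the largest or strictly the smallest moment, and define
$$c=\frac{I_1+I_2-I_3}{2},\qquad \alpha=\sqrt{\frac{(I_3-I_1)(I_3-I_2)}{I_1I_2}},\qquad \lambda=\frac{c}{\sqrt{I_1I_2}},$$
$$\chi=\Delta_1(K^2)_{13}+\Delta_2(K^2)_{23}.$$

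**Theorem 3.** *Suppose that $\alpha\notin\{1/2,\lambda\}$ and $\Delta_3\chi<0$. For all gains satisfying Assumption 1 and every $\varepsilon>0$, there is a nonempty open set of initial states whose spin rate $\omega=v_3$ satisfies*
$$|\omega(t)|^3\sim\frac{3a\varepsilon|\chi|}{cI_3|Ke_3|}\,t.\tag{6}$$
*For fixed gains, $\mathcal R(\varepsilon)=\Theta(1/\varepsilon)$ as $\varepsilon\to0$. For fixed $\varepsilon$, $\mathcal R_\vartheta(\varepsilon)=\Theta(\vartheta^3)$ as $\vartheta\to\infty$.*

With $e_3$ chosen as the major axis, the inertia conditions exclude only a null set of bodies. If $e_3$ is not an eigenvector of $K$, the torque condition holds for half of all directions. The theorem does not cover weights $K$ that are diagonal in the principal axes. The runaway states it constructs have a large initial integrator state.

## V. Examples

We evaluate the formulas at the gains $k_p=16$, $k_d=7$, $k_I=4$ used in [1]. These give $\sigma=108$ and $a=4/7$.

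*A rotor with a residual gravity torque.* Take $\mathbb I=1$, $V=1-\cos\theta$ and $\Delta=\cos\theta\,d\theta$. Then $\mathcal R(\varepsilon)\sim108/\varepsilon$, which attains (3).

*An unbalanced wheel.* A hoop with its pendulum locked has inertia $\mathbb I(\theta)=A-B\cos\theta$, with $A>B>0$. Drive it by an external torque, compensate gravity, and take $V=1-\cos\theta$. Since $\sqrt{\mathbb I}$ increases strictly with $V$, we have $\langle V\rangle>1$. Every nonzero constant torque destroys almost-global convergence, and every sufficiently large one causes runaway from rest.

*A rigid body.* Take
$$\mathbb I=\operatorname{diag}(3,4,5),\qquad K=\begin{pmatrix}2&0&1\\0&2&0\\1&0&2\end{pmatrix},\qquad \Delta=(-1,0,1).$$
Here $\alpha^2=1/6$, $\lambda^2=1/12$ and $\chi=-4$. An open set of trajectories has $\omega^3\sim48\varepsilon t/(35\sqrt5)$.

## VI. Conclusions

For fully actuated regulation on a compact manifold, geometric PID control guarantees a capture radius of order $(k_pk_d-k_I)/\varepsilon$ under small time-independent disturbances. The constant is attained on the circle. The order $1/\varepsilon$ is attained by rigid bodies with exactly known inertia and constant torque. The restriction to compact sets in [1] is therefore necessary, even without underactuation or parameter error.

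## Appendix

### A. Proof of Theorem 1

By metricity of $\nabla$, the function $E=V+|w|^2/(2a)$ satisfies
$$\dot E=\langle\!\langle\eta,u\rangle\!\rangle.\tag{7}$$
We also have
$$\Big|\frac{d|w|}{dt}\Big|\le a\|\eta\|_\infty,\qquad |u(t)|\le e^{-k_dt}|u(0)|+\frac{b\|\eta\|_\infty+\varepsilon\|f\|_\infty}{k_d}.\tag{8}$$

The following lemma is an instance of the persistence of gradient-like dynamics [11]. We include a direct proof.

**Lemma 1.** *Fix a compact set of states. For small $\varepsilon$, every trajectory meeting this set converges to an equilibrium. The equilibrium over $g_0$ is exponentially stable, and the others attract only a null set.*

*Proof.* At $\varepsilon=0$, each Hessian eigenvalue $\mu\ne0$ at a critical point $g_j$ contributes the characteristic factor
$$s^3+k_ds^2+\mu(k_ps+k_I).$$
Since $\sigma>0$, this factor has no imaginary root and is Hurwitz for $\mu>0$. It has a positive root for $\mu<0$. All equilibria are therefore hyperbolic, and only the one over $g_0$ is stable. This persists for small $\varepsilon$, and the stable manifolds of the other equilibria are null sets.

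Let $\Phi_\varepsilon$ be the time-one map and $W_0=E+|u|^2/(2b)$. At $\varepsilon=0$, we have $\dot W_0=-k_d|u|^2/b$. If $u$ vanishes on an interval, then so does $\eta$, so $g$ is constant and $w=0$. Thus $W_0-W_0\circ\Phi_0$ is positive away from equilibria. A large sublevel set $\mathcal K$ of $W_0$ contains the given set and is mapped into itself by $\Phi_\varepsilon$ for small $\varepsilon$.

By hyperbolicity, the equilibria have disjoint open neighborhoods $N_j$ with two properties, for all small $\varepsilon$. An orbit remaining in $N_j$ converges to the equilibrium there, and no single step joins two different $N_j$.

Choose $\kappa>0$ so that $W_0-W_0\circ\Phi_0\ge4\kappa$ on $\mathcal K\setminus\bigcup N_j$, and so that distinct critical values differ by more than $2\kappa$. Choose smaller neighborhoods $N'_j$ with $|W_0-V(g_j)|<\kappa$ on $N'_j\cup\Phi_\varepsilon(N'_j)$ for all small $\varepsilon$.

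For small $\varepsilon$, every step from $\mathcal K\setminus\bigcup N'_j$ lowers $W_0$ by a fixed positive amount, and every step from $\mathcal K\setminus\bigcup N_j$ lowers it by at least $3\kappa$. An orbit therefore visits $\bigcup N'_j$ infinitely often. Consecutive visits to $N'_i$ and $N'_j$ satisfy $V(g_j)<V(g_i)+2\kappa$, hence $V(g_j)\le V(g_i)$. The inequality is strict if the orbit leaves $\bigcup N_j$ in between. This happens only finitely often, so the orbit eventually stays in one $N_j$. ∎

**Positivity of $\Lambda_\ell$.** For a given geodesic, the minimum over $\zeta$ is the variance of $s\mapsto\int_0^s\eta$, computed in a parallel frame. It is positive because the zeros of $\eta$ are isolated. It is also continuous on the compact unit tangent bundle, so $\Lambda_\ell>0$.

**A dissipation inequality.** Fix $0<r<r'<\sigma\sqrt{\Lambda_\ell/F_\ell}$. Let $\varepsilon$ be small and start with $\max(|v|,|w|)\le r/\varepsilon$. By (8), after a time $O(\log(1/\varepsilon))$ we have $|u|\le U$ forever, with $U$ independent of $\varepsilon$. Restart the clock there, so that $|w(0)|\le r/\varepsilon+O(\log(1/\varepsilon))$.

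Define a bounded field $p$ along the trajectory by $\nabla_tp=-k_dp+\varepsilon f$ and $p(0)=0$. Then $z=(p-u)/b$ satisfies $\nabla_tz=-k_dz+\eta$. For $W=E+(|u|^2+|p|^2)/(2b)$, equations (2) and (7) give
$$\dot W=-\frac\sigma2|z|^2-\frac{k_d}{2b}|u+p|^2+\frac\varepsilon b\langle\!\langle u+p,f\rangle\!\rangle\le-\frac\sigma2|z|^2+\frac{\varepsilon^2}{2\sigma}|f|^2.\tag{9}$$

**Short time windows.** Suppose that $\nu=|w(t_0)|$ is large, and use the time $s=\nu(t-t_0)\in[0,\ell]$. Then
$$dg/ds=w/\nu+O(\nu^{-1}),\qquad \nabla_s(w/\nu)=O(\nu^{-2}).$$
By Gronwall's inequality, $g$ and a parallel frame along it are uniformly $O(\nu^{-1})$-close to a unit-speed geodesic and its parallel frame.

The field $\zeta=\nu e^{k_d(t-t_0)}z$ satisfies $\nabla_s\zeta=(1+O(\nu^{-1}))\eta$. Its components therefore differ by $O(\nu^{-1})$ from those of a field admitted in the definition of $\Lambda_\ell$, regardless of $\zeta(0)$. Over the window,
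$$\operatorname{mean}|z|^2\ge\nu^{-2}\big(\Lambda_\ell-O(\nu^{-1})\big),\qquad \operatorname{mean}|f|^2\le F_\ell+O(\nu^{-1}).$$

Since $r'^2F_\ell<\sigma^2\Lambda_\ell$, inequality (9) gives constants $\nu_0,d>0$, independent of $\varepsilon$, such that $W$ drops by at least $d\nu^{-3}$ across any window with $\nu_0\le\nu\le r'/\varepsilon$.

Use consecutive windows while $|w|\ge\nu_0$. Because $2aW=|w|^2+O(1)$, their endpoints satisfy $|w|^2\le|w(0)|^2+O(1)<(r'/\varepsilon)^2$. Each window lowers $W$ by at least $d(\varepsilon/r')^3$, so the process ends. The trajectory thus meets the fixed compact set $\{|w|\le\nu_0,\ |u|\le U\}$, and Lemma 1 completes the proof. ∎

### B. Proof of Theorem 2

Transfer the constant $\varepsilon\langle f\rangle/k_d$ from $u$ to $w$, and subtract $\langle V\rangle$ from $V$. We may then assume that $f$ and $V$ have mean zero. A tilde denotes a periodic primitive of a mean-zero function. Put
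$$Q=\varepsilon\tilde f-bV,\qquad m=1+\varepsilon,\qquad \rho=1/v,\qquad y=u-\rho Q.$$
Implied constants below are independent of $\varepsilon$. Since $\dot u=-k_du+Q'$ and $\dot v=O(m+|u|)$,
$$\dot y+k_dy=-k_d\rho Q+\rho^2Q\dot v=O\big(m|\rho|(1+m|\rho|+|u\rho|)\big).\tag{10}$$

**Fast states.** Fix $c_0>0$. Call a state *fast* if
$$|w|\ge\max(\nu_0,c_0m),\qquad |u|\le|w|/2,\qquad |y|\le\Gamma m/|w|.$$
Under the first two conditions, the right side of (10) is $O(m/|w|)$. Choose $\Gamma$ large, and then $\nu_0$ large. Under those two conditions, $Y=|y|-\Gamma m/|w|$ satisfies
$$\dot Y\le-k_dY-m/|w|.\tag{11}$$
In a fast state, $u=O(m\rho)=O(1)$, so the second condition holds strictly. A trajectory can therefore stop being fast only by violating the first condition.

**The averaged energy.** In fast states $\dot\rho=O(m\rho^2)$. By (7), $\dot E=V'u$. Differentiation gives
$$\frac d{dt}(\rho uV)=\dot E-k_d\rho uV+\rho VQ'+O(m^2|\rho|^3),$$
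$$\frac d{dt}(\rho^2u\tilde V)=\rho uV+\rho^2\tilde VQ'+O(m^2|\rho|^3).$$
For a mean-zero function $\varphi=O(m)$ and $j=1,2$,
$$\rho^j\varphi=\frac d{dt}(\rho^{j+1}\tilde\varphi)+O(m^2|\rho|^{j+2}).$$
Apply this to the mean-zero parts of $VQ'$ and $\tilde VQ'$, whose means are $\varepsilon C$ and $bS-\varepsilon\langle V\tilde f\rangle$. Absorbing the total derivatives gives a state function $\hat E=E+O(m\rho^2)$ with
$$\frac{d\hat E}{dt}=-\varepsilon C\rho-\big(\sigma S-\varepsilon k_d\langle V\tilde f\rangle\big)\rho^2+O(m^2|\rho|^3),\qquad 2a\hat E=w^2+O(1).\tag{12}$$

**Convergence.** Take $c_0=1$ and $0<\beta<1/2$. Put $\nu_*=\sigma S/(\varepsilon|C|)$, with $\nu_*=\infty$ if $C=0$. For $\nu_0$ large and then $\varepsilon$ small, the derivative in (12) is at most $-\beta\sigma S\rho^2/2$ at fast states with $|w|\le(1-\beta)\nu_*$.

Start with $\max(|v|,|w|)\le r$, where $r$ is finite and $2\le r\le(1-2\beta)\nu_*$. By (8), $|u|\le U$ after time $O(\log r)$, and we may assume $\nu_0\ge2U$. By (11), within a further time $O(\log r)$ the state either reaches $|w|\le\nu_0$ or becomes fast. Meanwhile $w$ changes by only $O(\log r)$. In the second case, (12) keeps $|w|$ below $(1-\beta)\nu_*$ and drives it down to $\nu_0$. Lemma 1 now proves part 1 and the lower bound in part 2.

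**Runaway.** Suppose that $C\ne0$, and consider fast states with $Cv<0$. For small $\varepsilon$, the derivative in (12) is at least $\beta\sigma S\rho^2/2$ when $|w|\ge(1+\beta)\nu_*$. Start in the interior of the fast set with $|w|$ near $(1+2\beta)\nu_*$. As long as $\hat E$ increases, $w^2\ge w(0)^2-O(1)$. The trajectory therefore stays in this region, and $|w|\to\infty$. Letting $\beta\to0$ gives the limit in part 2.

For any fixed $\varepsilon$, the same argument applies with $|w(0)|$ sufficiently large. The growth law follows from
$$\frac d{dt}(2a\hat E)^{3/2}\longrightarrow3a\varepsilon|C|.$$

**Runaway from rest.** After reflecting the circle if necessary, the original $f$ is positive, with mean $f_0>0$. By (5), $C<0$. In the original variables, $u(0)=w(0)=0$ gives
$$u(t)\ge\frac{\varepsilon\min f-b\|V'\|_\infty}{k_d}(1-e^{-k_dt}),\qquad u=O(\varepsilon),\qquad w=O(t).$$
For large $\varepsilon$, it follows that $v$ is at least a fixed positive multiple of $\varepsilon$ on $[1,\sqrt\varepsilon]$. The right side of (10) is then $O(1)$. In the shifted variables, at time $\sqrt\varepsilon$,
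$$y=O(1),\qquad u=O(1),\qquad w=\varepsilon f_0/k_d+O(\sqrt\varepsilon).$$
This state is fast if $c_0=f_0/(4k_d)$ and $\Gamma$ is large enough. On fast states with $v>0$, equation (12) reads $d\hat E/dt=\varepsilon\rho(|C|+O(1/\varepsilon))>0$. The runaway argument applies. ∎

### C. Proof of Theorem 3

Conjugating $R$ and $K$ by $\operatorname{diag}(1,-1,-1)$, and transforming body vectors accordingly, reverses the signs of both $\Delta_3$ and $\chi$. We may therefore assume $\Delta_3>0>\chi$. We show that during a fast spin about $e_3$ the nutation stays small, the spin axis settles, and the energy grows.

**Step 1: Body-frame equations.** The Koszul formula gives
$$\nabla_t\zeta=\dot\zeta+\mathbb I^{-1}\Big(\big(\tfrac12(\operatorname{tr}\mathbb I)v-\mathbb Iv\big)\times\zeta\Big).$$
Split vectors into their first two components, denoted by $\perp$, and their third:
$$v=(x,\omega),\qquad u=(y,h),\qquad \varepsilon f=(\delta,\delta_3),\qquad h_0=\delta_3/k_d.$$
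Let $H=\operatorname{diag}(I_1,I_2)$, let $J$ be the counterclockwise quarter turn of $\mathbb R^2$, and put
$$M=H^{-1}J(I_3-H),\qquad N=-cH^{-1}J.$$
These matrices are antidiagonal, with eigenvalues $\pm i\alpha$ and $\pm i\lambda$. The triangle inequalities give $\alpha,\lambda\in(0,1)$.

Let $D_j$ be the left-invariant derivative along $e_j$, and $D=(D_1,D_2)$. Then $\eta_\perp=H^{-1}DV$, and
$$\begin{aligned}
\dot x&=\omega Mx-k_dy+\delta-k_p\eta_\perp,\\
\dot y&=(\omega N-k_d)y+h(M-N)x+\delta-b\eta_\perp,\\
\dot\omega&=-k_d(h-h_0)-k_pD_3V/I_3+O(|x|^2),\\
\dot h&=-k_d(h-h_0)-bD_3V/I_3+O(|x||y|).
\end{aligned}\tag{13}$$
A function $\varphi(R)$ evolves by $\dot\varphi=\omega D_3\varphi+(D\varphi)x$.

Write $\bar\varphi$ for the average over the $2\pi$-periodic flow of $D_3$. Call $\varphi$ even or odd according to its parity under half a period. Odd functions have average zero, and $D_1,D_2$ reverse parity. By Fourier expansion along the flow, $D_3-M$, $D_3-N$ and $D_3+N^T$ are invertible on smooth $\mathbb R^2$-valued functions, and their inverses preserve parity.

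Put $n=Re_3$, $k=Ke_3$ and $q=D\bar V$. Since $\bar R=ne_3^T$, direct calculation gives
$$\begin{gathered}
\bar V=\operatorname{tr}K-k\cdot n,\qquad \overline{DV}=J(Kn)_\perp,\\
D_3q=-Jq,\qquad Dq=(k\cdot n)\mathrm{Id},\qquad |q|^2=|k|^2-(k\cdot n)^2.
\end{gathered}\tag{14}$$
The functions $V-\bar V$ and $q$ are odd, while $DV-q$ is even. The minimum of $\bar V$ is at $n_*=k/|k|$.

Fix any $\varepsilon_0>0$ and let $0<\varepsilon\le\varepsilon_0$. We work where $\rho=1/\omega$ is small and positive and
$$|x|+|y|+|h-h_0|\le\Gamma\rho.\tag{15}$$
Implied constants may depend on the system, the gains, $\varepsilon_0$ and $\Gamma$, but not on $\varepsilon$. In this region, $\dot\rho=\rho^2k_pD_3V/I_3+O(\rho^3)$.

**Step 2: The nutation is damped.** Define functions on $SO(3)$ successively by
$$\begin{aligned}
(D_3-M)A_1&=\delta-k_p\eta_\perp,\\
(D_3-N)B_1&=\delta-b\eta_\perp,\\
(D_3-M)A_2&=-k_dB_1,\\
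(D_3-N)B_2&=h_0(M-N)A_1-k_dB_1,\\
(D_3-M)A_3&=-k_dB_2-(DA_1)A_1-k_p(D_3V/I_3)A_1.
\end{aligned}$$
Set
$$X=x-\rho A_1-\rho^2A_2-\rho^3A_3,\qquad Y=y-\rho B_1-\rho^2B_2,\qquad h_1=h-h_0+\rho bV/I_3.$$
Substitution into (13) gives
$$\begin{aligned}
\dot X&=\omega MX-k_dY-\rho(DA_1)X+O(\rho^3),\\
\dot Y&=(\omega N-k_d)Y+h_0(M-N)X+O(\rho^2),\\
\dot h_1&=-k_dh_1+k_d\rho bV/I_3+O(\rho^2).
\end{aligned}\tag{16}$$

Since $\alpha\ne\lambda$, the Sylvester equation $P(N-k_d\rho)-MP=k_d\mathrm{Id}$ has a unique solution $P(\rho)$, smooth near zero. The variable $X_1=X+\rho PY$ satisfies
$$\dot X_1=\omega MX_1+\rho\Psi X_1+O(\rho^3),\qquad \Psi=h_0P(0)(M-N)-DA_1.$$

We compute the average trace of $\Psi$. Taking traces in the Sylvester equation gives $\operatorname{tr}P(0)(M-N)=-2k_d$. The odd part of $A_1$ is $A_0q$, where $A_0J+MA_0=k_pH^{-1}$. The linear map on the left is invertible because $\alpha\ne1$, and it exchanges diagonal and antidiagonal matrices. Hence $A_0$ is antidiagonal, and $\operatorname{tr}D(A_0q)=0$ by (14). The even part of $A_1$ contributes an odd function to the trace. Consequently
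$$\overline{\operatorname{tr}\Psi}=-2\delta_3.$$

On matrix-valued functions, the operator $Z\mapsto D_3Z-MZ+ZM$ is diagonalized by Fourier expansion and the eigenvectors of $M$. Its eigenvalues are $ij$ and $i(j\pm2\alpha)$, for $j\in\mathbb Z$. Since $2\alpha\notin\mathbb Z$, a complement to its range consists of the combinations of $\mathrm{Id}$ and $M$ with coefficients depending only on $n$. Elements of its range have average trace zero. There are therefore smooth $Z(R)$ and $\psi(n)$, linear in $\Psi$, with
$$\Psi=-\delta_3\mathrm{Id}+\psi M+D_3Z-MZ+ZM.$$
For $\xi=(\mathrm{Id}-\rho^2Z)X_1$, we obtain
$$\dot\xi=(\omega+\rho\psi)M\xi-\delta_3\rho\xi+O(\rho^3).$$
Choose inner-product norms $|\cdot|_M$ and $|\cdot|_N$ for which $M$ and $N$, respectively, are skew. Then
$$\frac d{dt}|\xi|_M\le-\delta_3\rho|\xi|_M+O(\rho^3).\tag{17}$$

**Step 3: The spin axis settles.** Let $\varphi$ be a smooth scalar function with $D_3\tilde\varphi=\varphi-\bar\varphi$, and let $T$ be a smooth $\mathbb R^2$-valued function on $SO(3)$. For $j=1,2$, equations (13) and (15) give
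$$\frac d{dt}(\rho^{j+1}\tilde\varphi)=\rho^j(\varphi-\bar\varphi)+O(\rho^{j+2}),\tag{18}$$
$$\frac d{dt}(\rho^jT\cdot x)=\rho^{j-1}[(D_3+M^T)T]\cdot x+\rho^jT\cdot(\delta-k_p\eta_\perp-k_dy)+O(\rho^{j+2}),\tag{19}$$
$$\frac d{dt}(\rho^jT\cdot y)=\rho^{j-1}[(D_3+N^T)T]\cdot y+\rho^jT\cdot(\delta-b\eta_\perp)+O(\rho^{j+1}).\tag{20}$$

Put $T_1=HJq/I_3$ and $T_2=-H\Sigma q$, where $\Sigma$ is the positive definite matrix
$$\Sigma=\frac{\operatorname{diag}\big(I_2(I_1+c),\ I_1(I_2+c)\big)}{I_3(I_1I_2-c^2)}.$$
Using $D_3q=-Jq$ and $H\Sigma J-cJ\Sigma=HJ/I_3$, we find
$$(D_3+M^T)T_1=q,\qquad (D_3+N^T)T_2=T_1.$$

Now $d\bar V/dt=q\cdot x$. Apply (19) with $T=T_1$, $j=1$, and then (20) with $T=T_2$, $j=2$. Up to total derivatives and $O(\rho^3)$, this expresses $q\cdot x$ as
$$-\rho T_1\cdot(\delta-k_p\eta_\perp)-k_d\rho^2T_2\cdot(\delta-b\eta_\perp).$$
By parity and $Jq\cdot q=0$, the averages of $T_1\cdot\delta$, $T_1\cdot\eta_\perp$ and $T_2\cdot\delta$ vanish. The average of $T_2\cdot\eta_\perp$ is $-\frac12(\operatorname{tr}\Sigma)|q|^2$. Using (18), we obtain a state function $\hat V=\bar V+O(\rho^2)$ with
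$$\frac{d\hat V}{dt}=-\frac\sigma2(\operatorname{tr}\Sigma)\rho^2|q|^2+O(\rho^3).\tag{21}$$

**Step 4: The energy grows.** By (7), $\dot E=DV\cdot y+hD_3V$. For the second term, use
$$\frac d{dt}(\rho hV)=hD_3V-\rho bVD_3V/I_3+O(\rho^2),$$
and note that $VD_3V$ has average zero.

For the first term, solve $(D_3+N^T)T_3=DV$ and apply (20) with $j=1$. Since $H^{-1}N^T$ is skew-symmetric,
$$T_3\cdot\eta_\perp=\tfrac12D_3(T_3\cdot H^{-1}T_3),$$
which also has average zero. By (14), $\bar T_3=H(Kn)_\perp/c$. Using (18) again gives a state function $\hat E=E+O(\rho)$ with
$$\frac{d\hat E}{dt}=\varepsilon\rho\,\Pi(n)+O(\rho^2),\qquad \Pi(n)=-\frac{(Kn)_\perp\cdot\Delta_\perp}{c}.\tag{22}$$
At $n_*$, its coefficient is $\Pi_*=-\chi/(c|k|)>0$.

**Step 5: An invariant open set.** Let $\nu=\sqrt{2aE/I_3}$. Under (15), we have $\nu=\omega+O(1)$ and $\dot E=O(1)$, so $d\nu^{-1}/dt=O(\rho^3)$. Choose $0<\kappa<|k|$ such that $\Pi>\Pi_*/2$ wherever $\bar V\le\bar V(n_*)+2\kappa$. Consider the inequalities
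$$|\xi|_M<\frac1\nu,\qquad |Y|_N<\frac{\Gamma_1}\nu,\qquad |h_1|<\frac{\Gamma_1}\nu,\tag{23}$$
$$\hat V<\bar V(n_*)+\kappa,\qquad \hat E>\frac{I_3\Gamma_2^2}{2a\varepsilon^2}.\tag{24}$$
Let $\mathcal U$ be the open set where these hold, (15) holds strictly, and $\omega>\Gamma_2/(2\varepsilon)$. Choose the constants in the following order.

1. The first inequality in (23) bounds the forcing in the last two equations of (16) by $\Gamma_0\rho+O(\rho^2)$, with $\Gamma_0$ independent of $\Gamma$. Take $\Gamma_1>2\Gamma_0/k_d$.
2. The inequalities (23) bound the left side of (15) by $\Gamma'\rho+O(\rho^2)$, with $\Gamma'$ independent of $\Gamma$. Take $\Gamma=2\Gamma'$. All implied constants are now fixed.
3. Take $\Gamma_2$ large. Since $\rho\le2\varepsilon/\Gamma_2$, both $\rho$ and $\rho/\varepsilon$ are then as small as required.

At a first exit from $\mathcal U$, inequality (15) is still strict by the second choice. The bound on $\omega$ is also strict, because (24) gives $\omega\ge\Gamma_2/\varepsilon-O(1)$. The remaining boundaries cannot be reached from inside:

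- If $|\xi|_M=1/\nu$, then (17) gives $\frac d{dt}(|\xi|_M-1/\nu)\le-\varepsilon\Delta_3\rho/(I_3\nu)+O(\rho^3)<0$.
- At the boundaries for $Y$ and $h_1$, the damping in (16) dominates by the choice of $\Gamma_1$.
- At the boundary for $\hat V$, equation (14) bounds $|q|$ away from zero, so (21) is negative.
- Throughout the closure of $\mathcal U$, equation (22) gives $d\hat E/dt\ge\varepsilon\rho\Pi_*/4>0$.

Thus $\mathcal U$ is forward invariant. It contains the states with $n=n_*$, $\omega=2\Gamma_2/\varepsilon$, $X=Y=0$ and $h_1=0$.

Along every trajectory in $\mathcal U$, equation (22) gives $\omega^3\asymp t$. In particular, $\rho\to0$ and $\int^\infty\rho^2dt=\infty$, so (21) forces $n\to n_*$. It follows that
$$\frac d{dt}\Big(\frac{2a\hat E}{I_3}\Big)^{3/2}\longrightarrow\frac{3a\varepsilon\Pi_*}{I_3}.$$
This is (6), and it holds for every $\varepsilon>0$ because $\varepsilon_0$ was arbitrary.

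Finally, $\mathcal U$ contains a nonempty open set on which $\max(|v|,|w|)=O(1/\varepsilon)$, so $\mathcal R(\varepsilon)=O(1/\varepsilon)$. Theorem 1 supplies the matching lower bound, and (4) gives the statement about bandwidth. ∎
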